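# Even Cycles, Longest Paths, and the Minimax Regret of Instrument-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an instrument-armed bandit, a subject assigned one treatment may take another. The switches that a trial makes possible form a directed graph. For every such graph, we determine the minimax compliers' regret under homogeneous effects. It is linear exactly when the graph has a directed cycle of even length. Otherwise, with at least three treatments and one possible switch, the number $L$ of edges in a longest path sets the rate: $T^{2/3}$ if $L=1$ and $T^{1-1/(2L)}$ if $L\ge2$. Noncompliance therefore generates an infinite hierarchy of rates, $T^{1/2},T^{2/3},T^{3/4},T^{5/6},\dots,T$. We also identify the leading factors as path-packing numbers. With $m$ treatments and any horizon $T\ge m^5$, our bounds agree up to a factor $O((\log m)^{1/3})$. Finally, we show that finding a good treatment when a share $p$ of subjects comply inflates the sample size by $p^{-2L}$, in place of the familiar $p^{-2}$.

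# 1 Introduction

The designer of a clinical trial cannot make patients follow their assignments, but usually knows how they can deviate. A patient offered a new drug can fall back on standard care. A patient prescribed a high dose can take a lower one. A patient assigned a combination therapy can drop a component. The protocol fixes these possibilities before any data arrive. How often they occur, and for whom, is unknown.

Kallus [12] introduced the instrument-armed bandit (IAB) to model adaptive trials with noncompliance, and argued that the regret of the compliers is the right measure of whether the best treatment is being learned. He proved logarithmic bounds for homogeneous instances with an invertible compliance matrix, using algorithms tuned to the instance. He also found one two-armed pattern of noncompliance under which the problem reduces to an ordinary multi-armed bandit (MAB). This leaves open the question that the designer faces: which patterns of noncompliance permit learning, and at what cost?

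We answer this question for every directed graph of possible switches. The parity of the cycles decides whether learning is possible, the longest path gives the exponent of the regret, and packings of paths give its leading factor. The lower bounds hide a large treatment effect behind a chain of progressively smaller ones. The matching algorithm decides where to explore by assigning to each subject the treatment that the previous subject actually took.

# 2 The Instrument-Armed Bandit Problem with a Switching Graph

We use the notation of [12]. There are $m\ge2$ treatments. A unit has a compliance type $\chi:[m]\to[m]$ and rewards $Y(1),\dots,Y(m)\in[0,1]$. When assigned $z$, it takes $\chi(z)$. It is a *complier* if $\chi$ is the identity $\iota$, and an *always-taker* if $\chi$ is constant. An instance is a distribution over units.

> **The IAB problem with switching graph $G$**
>
> The experimenter knows $G$ and $T$. In round $t=1,\dots,T$:
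> 1. a new unit is sampled independently and kept hidden;
> 2. the experimenter assigns $Z_t\in[m]$;
> 3. the treatment taken, $X_t=\chi_t(Z_t)$, and its reward, $Y_t=Y_t(X_t)$, are observed.

Here $G$ is a directed graph on $[m]$ without loops.

**Assumption 1** (Switching graph). Almost surely, for every $z$, either $\chi(z)=z$ or $z\to\chi(z)$ is an edge of $G$.

**Assumption 2** (Homogeneity, as in [12]). For all $x,x'$, the conditional mean $\mathbb E[Y(x)-Y(x')\mid\chi]$ does not depend on $\chi$.

Write
$$\mu_x=\mathbb EY(x),\quad \mu^*=\max_x\mu_x,\quad P_{zx}=\mathbb P(\chi(z)=x),\quad p_\iota=\mathbb P(\chi=\iota).$$
Asm. 2 says that $\mathbb E[Y(x)\mid\chi]=\mu_x+B(\chi)$ with $\mathbb EB=0$. It therefore allows confounding, and it gives [12, Thm. 6]
$$\mathbb E\,Y(\chi(z))=(P\mu)_z.\tag{1}$$

Let $x^*$ maximize $\mu_x$. The compliers' regret is $\mathrm{CRegret}(T)=\sum_{t\le T}\mathbb I[\chi_t=\iota](Y_t(x^*)-Y_t)$. Under an algorithm $\pi$,
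$$\mathbb E_\pi\mathrm{CRegret}(T)=p_\iota\sum_{t\le T}\mathbb E_\pi[\mu^*-\mu_{Z_t}].\tag{2}$$
We call $\mu^*-\mu_z$ the *gap* of arm $z$. Our object of study is
$$R_T(G)=\inf_\pi\ \sup\ \mathbb E_\pi\mathrm{CRegret}(T),$$
where the supremum is over instances satisfying Asms. 1 and 2. We assume nothing about gaps, the share of compliers, or the rank of $P$.

## 2.1 Background and Related Literature

Bandits with observed noncompliance were also studied by Della Penna, Reid and Balduzzi [10] and by Stirn and Jebara [22]. Ngo et al. [19] let incentives increase compliance over time. After [12], the closest works are those of Zhao et al. [23] and Della Penna [9]. Both identify the best treatment when the compliance matrix is invertible, with sample sizes that depend on that matrix and on the gaps. To our knowledge, minimax compliers' regret has previously been determined only in the cases that reduce to an MAB.

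Our main theorem is modeled on the classification of feedback graphs by Alon et al. [1]. As in finite partial monitoring [5], the nontrivial rates there are $T^{1/2}$, $T^{2/3}$ and $T$. When $P$ is known, (1) and (2) describe a linear partial monitoring problem [13]. Here $P$ varies with the instance, and the worst case has instruments that weaken as $T$ grows, as in the asymptotics of Staiger and Stock [21]. Lattimore [14] constructed partial monitoring games with infinitely many outcomes and arbitrary exponents in $[1/2,1]$. In our setting the intermediate exponents come from ordinary trial designs.

The link between even cycles and singular matrices goes back to Bassett, Maybee and Quirk [6] and underlies Pólya's permanent problem [18, 20]. The expansion of an inverse over paths is also classical [17]. We build quantitative bounds on these two facts. Without homogeneity, effects on compliers in multi-arm trials are known to be unidentified in general [8, 11].

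# 3 Minimax Compliers' Regret

## 3.1 The Classification

Paths and cycles are directed and do not repeat vertices. Their length is the number of edges, so a pair of opposite edges is an even cycle. The *stem* of a path consists of all its vertices except the last. Define:

- $L$, the length of a longest path in $G$;
- $\nu_1$, the largest number of vertex-disjoint edges;
- $\nu_k$, for $2\le k\le L$, the largest number of paths of length $k$ with pairwise disjoint stems.

Set
$$\Phi_T(G)=\max\Big\{\nu_1^{1/3}T^{2/3},\ \max_{2\le k\le L}\nu_k^{1/(2k)}\,T^{1-1/(2k)}\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every switching graph $G$ and every $T\ge m^5$.*

1. *If $G$ has no edge, or if $m=2$ and $G$ has one edge, then $c\sqrt{mT}\le R_T(G)\le C\sqrt{mT}$.*
2. *If $G$ has an even cycle, then $T/24\le R_T(G)\le T$.*
3. *In every other case,*
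$$c\,\Phi_T(G)\le R_T(G)\le C(\log m)^{1/3}\,\Phi_T(G).$$

Case 1 follows from known results. The other two cases show that it is the only one with square-root regret. Even cycles can be detected in polynomial time [18, 20], so one can also decide in polynomial time whether a design permits sublinear regret.

**Example 1.** For fixed $m\ge3$, Thm. 1 gives the following rates.

| Possible switches | $L$ | Minimax regret |
|---|---|---|
| Any treatment to control | $1$ | $T^{2/3}$ |
| Each of $m$ doses to the next lower dose | $m-1$ | $T^{1-1/(2m-2)}$ |
| Dropping components in a $2^d$ factorial trial, $d\ge2$ | $d$ | $T^{1-1/(2d)}$ |
| $1\to2\to3\to1$ | $2$ | $T^{3/4}$ |
| $1\to2\to3\to4\to1$ | $3$ | $T$ |

In the first row $\nu_1=1$, so the regret has no polynomial dependence on the number of treatments. In the second row every type is nondecreasing, so the monotonicity condition of Angrist and Imbens [2] does not prevent the slow rates.

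## 3.2 Lower Bounds

On an even cycle, treatment effects of alternating sign can cancel in every observation.

**Theorem 2.** *If $G$ has an even cycle, then $R_T(G)\ge T/24$ for every $T$.*

On a path $x_0\to\cdots\to x_k$ the cancellation is almost complete. Suppose each assignment along the stem is followed with probability of order $p$. Raising $\mu_{x_0}$ by $\Delta$ can be masked by lowering $\mu_{x_1}$ by about $p\Delta$. This change can in turn be masked by raising $\mu_{x_2}$ by about $p^2\Delta$, and so on. What remains is a signal of size about $p^k\Delta$ at a single arm.

**Theorem 3.** *Let $m\ge3$, $1\le k\le L$ and $0<p\le1/8$. For every algorithm and every $T$, some instance satisfying Asms. 1 and 2 has $p\le p_\iota\le2p$ and*
$$\mathbb E_\pi\mathrm{CRegret}(T)\ge c\,p\min\Big\{T,\ \big(\nu_k(3p)^{-2k}\big)^{1/3}T^{2/3}\Big\},$$
*where $c>0$ is absolute.*

A smaller $p$ leaves fewer compliers to harm but makes learning harder. For $k=1$ the first effect dominates and the worst $p$ is constant. For $k\ge2$ the second dominates until $p$ is of order $(\nu_k/T)^{1/(2k)}$.

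Homogeneity cannot be dropped for any graph in case 3. The next statement is a regret version of the known failure of identification. In it, $x^*$ denotes the best treatment for compliers.

**Theorem 4.** *If $m\ge3$ and $G$ has an edge, then the minimax compliers' regret under Asm. 1 alone is at least $T/8$.*

# 4 Minimax IAB Algorithms

Given samples from every arm, let $\hat P$ be the empirical compliance matrix and $\bar Y$ the vector of average rewards by assigned arm. The two-stage least squares (2SLS) estimate is $\hat\mu=\hat P^{-1}\bar Y$. To obtain the factors $\nu_k$, we must concentrate samples on the arms where its errors are most amplified. These depend on the unknown $P$, and we locate them by following the subjects.

Let $G$ be as in case 3 of Thm. 1. Define starting sets $S_k$ as follows.

- For $2\le k\le L$, let $S_k$ be the union of the stems in a family attaining $\nu_k$. Then $|S_k|=k\nu_k$, and $S_k$ meets the stem of every path of length $k$.
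- If $L=1$, let $S_1$ be the endpoints of $\nu_1$ disjoint edges. Then $S_1$ meets every edge.
- For every other $k\ge0$, let $S_k=[m]$.

> **Follow**
>
> Draw $k\ge0$ with probability $2^{-k-1}$, then $j$ uniformly from $\{0,\dots,k\}$ and $z$ uniformly from $S_k$. Repeat $j$ times: assign $z$, and replace $z$ by the treatment taken. Return $z$.

A call uses $1/2$ of a round on average. Its output has distribution
$$\lambda_z=\sum_{k\ge0}\frac{\psi_k(z)}{2^{k+1}(k+1)|S_k|},\qquad \psi_k(z)=\sum_{s\in S_k}\sum_{j=0}^k(P^j)_{sz}.\tag{3}$$
The term $k=0$ gives $\lambda_z\ge1/(2m)$. Below, $\hat\lambda$ is the empirical distribution of $\lceil T^{2/3}\rceil$ calls. Every algorithm halts at round $T$, whichever step it has reached.

> **2SLS-follow** (for $L\ge2$)
>
> Let $r$ be the least odd integer with $r\ge8\log_2m$, and let $b=\lceil\Phi_T(G)/(mr^{2/3})\rceil$.
> 1. Pull each arm $z$ until $b$ units have taken $z$ as assigned. Let $N_z$ be the number of pulls needed, and set $n=m\max_zN_z$.
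> 2. Compute $\hat\lambda$.
> 3. Collect $r$ batches, each with $n_z=1+\lfloor n\hat\lambda_z\rfloor$ pulls of each arm $z$. In each batch compute the 2SLS estimate and clip it to $[0,1]^m$. Use $0$ if $\hat P$ is singular.
> 4. In all remaining rounds, pull an arm with the largest median estimate.

When $L=1$, every edge ends at a *sink*, meaning a vertex with no outgoing edge. Assignments to sinks are always followed, so their means can be estimated directly.

> **Corrected-UCB** (for $L=1$)
>
> 1. Compute $\hat\lambda$, and let $n=(\nu_1\log m)^{1/3}T^{2/3}$.
> 2. Pull each sink $y$ exactly $n_y=1+\lfloor n\hat\lambda_y\rfloor$ times, and let $\hat\mu_y$ be its average reward.
> 3. Pull each arm once, and then always pull an arm of largest index. If $x$ has been pulled $j$ times in this step, let $\bar c_x$ and $\bar g_x$ be the averages of $\mathbb I[X=x]$ and $Y-\mathbb I[X\ne x]\hat\mu_X$ over those pulls. Its index is the largest $\theta\in[0,1]$ with $\theta\bar c_x\le\bar g_x+4\sqrt{\log(T)/j}$, or $0$ if there is none.

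**Theorem 5.** *Let $G$ be as in case 3 of Thm. 1 and let $T\ge m^5$. Under Asms. 1 and 2, the applicable algorithm above has $\mathbb E_\pi\mathrm{CRegret}(T)\le C(\log m)^{1/3}\Phi_T(G)$, where $C$ is absolute.*

If constants may depend on $m$, a simpler algorithm suffices, and it does not need $G$. Write $\operatorname{osc}(v)=\max_xv_x-\min_xv_x$ and
$$s(P)=\min\{\operatorname{osc}(Pv):\operatorname{osc}(v)=1\}.$$
A stochastic matrix with $s(P)>0$ is invertible. Like the algorithm of [9], the following rule inspects the empirical matrix at doubling times before inverting it.

> **2SLS-stop**
>
> Pull the arms in rotation. When each has been pulled $n\in\{1,2,4,\dots\}$ times, check whether $s(\hat P)\,n^{3/2}\ge T$. At the first success, commit to an arm with the largest 2SLS estimate.

**Theorem 6.** *Under Asm. 2, 2SLS-stop has $\mathbb E_\pi\mathrm{CRegret}(T)\le C_m\,p_\iota\min\{T,(T/s(P))^{2/3}\}$, where $C_m$ depends only on $m$.*

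**Corollary 7.** *Let $G$ be as in case 3 of Thm. 1 and let $0<p\le1/8$. The following hold with constants depending only on $m$. They remain true if arbitrary always-takers are admitted alongside the types of Asm. 1.*

1. *Over instances with $p\le p_\iota\le2p$, the minimax regret is $\Theta(\min\{pT,\ p^{1-2L/3}T^{2/3}\})$.*
2. *Over all instances, it is $\Theta(T^{\max\{2/3,\,1-1/(2L)\}})$. 2SLS-stop attains this rate and the previous one.*
3. *Let $0<\epsilon\le1/128$. To find a treatment of gap at most $\epsilon$ with probability $2/3$ whenever $p_\iota\ge p$, a budget of $\Theta(p^{-2L}\epsilon^{-2})$ units is necessary and sufficient.*

The hierarchy depends on the fallback treatment being able to vary with the assignment. It collapses when each unit has a single fallback, as in choice models where an assignment makes only its own treatment more attractive [16].

**Corollary 8.** *Fix $m\ge3$ and any $G$ with an edge. Suppose, in addition to Asms. 1 and 2, that each unit has a treatment $d$ with $\chi(z)\in\{z,d\}$ for all $z$. Then the minimax regret is $\Theta(T^{2/3})$.*

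# 5 Conclusion

Under homogeneous effects, the difficulty of an adaptive trial with noncompliance can be read from its protocol. An even cycle of possible switches rules out a sublinear guarantee. Without one, every additional step in the longest chain of switches costs another factor of order $p^{-2}$ in sample size and raises the regret exponent. Our bounds leave a gap of $(\log m)^{1/3}$ and do not determine the dependence on $m$ for horizons below $m^5$. A classification for arbitrary sets of compliance types also remains open.

# Proofs of Regret Characterizations

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Bernoulli potential rewards are drawn independently given the latent variables of the unit.

*Proof of Thm. 1.* Without edges, the problem is an MAB, whose minimax regret is $\Theta(\sqrt{mT})$ [3, 4]. If $m=2$ and there is one edge, then $\chi(2)\ge\chi(1)$. In that situation compliers' regret equals the ordinary bandit regret of the assignments [12, Thm. 5]. The class still contains all two-armed MABs, so case 1 follows. Case 2 is Thm. 2.

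In case 3, the upper bound is Thm. 5. For the lower bound, apply Thm. 3 with $p=1/8$ when $k=1$, and with $p=\frac18(\nu_k/T)^{1/(2k)}$ when $k\ge2$. The latter choice gives $\nu_k(3p)^{-2k}\ge T$. Since $\nu_k\le m\le T$, these choices are admissible and yield each term of $\Phi_T(G)$. $\square$

*Proof of Thm. 2.* Label the vertices of the cycle alternately plus and minus. Let $\delta_x$ be $1/6$ on plus vertices, $-1/6$ on minus vertices, and $0$ off the cycle. A switch moves a unit to the next vertex of the cycle. Use four equally likely types:

| Switches at | no vertex | all cycle vertices | minus vertices only | plus vertices only |
|---|---|---|---|---|
| $B$ | $0$ | $0$ | $-1/3$ | $1/3$ |

For $\sigma=\pm1$, let $Y(x)$ be Bernoulli with mean $\frac12+\sigma(\delta_x+B)$. Both instances satisfy Asms. 1 and 2, with $p_\iota=1/4$ and $\mu_x=\frac12+\sigma\delta_x$.

Suppose a cycle vertex is assigned. If a plus treatment is taken, then $B$ is equally likely to be $0$ or $-1/3$. If a minus treatment is taken, it is equally likely to be $0$ or $1/3$. Assignments off the cycle reveal nothing about $B$. Hence $\mathbb E[\delta_X+B\mid Z,X]=0$ in all cases, and the observations have the same law in both instances.

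The two gaps of each arm sum to $1/3$. By (2), the two regrets sum to $T/12$. $\square$

For Thm. 3 we need to control the joint law of $(X,Y)$, since matching mean rewards alone would not suffice. The next lemma uses confounding to do this.

**Lemma 1.** *Let $W\subseteq[m]$ be nonempty, and choose an edge $z\to z^+$ of $G$ for each $z\in W$. Let $0<p<1$ and $a=p(2-p)$. Let $P_{zz}=a$ and $P_{zz^+}=1-a$ for $z\in W$, and $P_{zz}=1$ otherwise. Suppose $\mu^0\in[3/8,1/2]^m$ and*
$$\|\delta\|_\infty+2\sum_{z\in W}|\delta_{z^+}-\delta_z|\le1/8.$$
*Then some instance satisfying Asms. 1 and 2 has means $\mu^0+\delta$, compliance matrix $P$, and $p\le p_\iota\le2p$, and in it the reward given $Z=z$ and $X=x$ is Bernoulli with mean $\mu^0_x+(P\delta)_z$.*

*Proof.* Take independent $U\sim\mathrm{Ber}(1-p)$ and $V_z\sim\mathrm{Ber}(p)$ for $z\in W$. The unit switches from $z$ to $z^+$ exactly when $U=1$ and $V_z=0$. This has probability $(1-p)^2=1-a$, and $p\le p_\iota\le a\le2p$. Put
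$$B=(2-p)\,U\sum_{z\in W}(V_z-p)(\delta_{z^+}-\delta_z).$$
Let $Y(x)$ be Bernoulli with mean $\mu^0_x+\delta_x+B$, which lies in $[0,1]$. Asm. 2 holds because $B$ does not depend on $x$, and $\mathbb EB=0$.

For $z\in W$, independence gives
$$\mathbb E[B\mid\chi(z)=z^+]=-a(\delta_{z^+}-\delta_z)=(P\delta)_z-\delta_{z^+}.$$
Since $\mathbb EB=0$, it follows that
$$\mathbb E[B\mid\chi(z)=z]=(1-a)(\delta_{z^+}-\delta_z)=(P\delta)_z-\delta_z.$$
For $z\notin W$ we have $X=z$ and $(P\delta)_z=\delta_z$. In each case the conditional mean reward is as claimed. $\square$

*Proof of Thm. 3.* We first select $h\ge\nu_k/3$ paths $x^i_0\to\cdots\to x^i_k$. For $k=1$, take $\nu_1$ disjoint edges.

For $k\ge2$, start from $\nu_k$ paths with disjoint stems. Draw an arc from each path to the path whose stem contains its last vertex, if there is one. This auxiliary graph has no loops and has out-degree at most one. Every subgraph therefore has a vertex of degree at most two, and the graph is 3-colorable. Keep the largest color class. No selected path then ends in a selected stem.

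Apply Lemma 1 with $W$ the union of the selected stems and $z^+$ the successor of $z$ on its path. Let $k'=\max\{1,k-1\}$ and $v_i=x^i_{k'}$. Set $\mu^0=3/8$ at $v_1,\dots,v_h$ and $\mu^0=1/2$ elsewhere. Define
$$\rho=\frac a{1-a}\le3p,\qquad K=h(3p)^{-2k},\qquad \Delta=\frac1{64}\min\{1,(K/T)^{1/3}\}.$$
Let $\delta^i$ equal $\Delta(-\rho)^j$ at $x^i_j$ for $0\le j\le k'$, and zero elsewhere. Both $\pm\delta^i$ meet the condition of Lemma 1, because $\Delta+4\Delta/(1-\rho)\le8\Delta\le1/8$.

Since $a-(1-a)\rho=0$, the vector $P\delta^i$ vanishes at $x^i_j$ for $j<k'$. By our selection of paths, it also vanishes off the support of $\delta^i$. Its one remaining entry is at $v_i$. That entry has absolute value $\rho\Delta$ if $k=1$, and $a\rho^{k-1}\Delta\le\rho^k\Delta$ if $k\ge2$.

Let $\mathbb P_0$ and $\mathbb P_{\pm i}$ be the laws of the history for $\delta=0$ and $\delta=\pm\delta^i$. Let $T_z$ count the pulls of $z$. The Bernoulli divergence satisfies $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$. The chain rule for relative entropy [15, Lemma 15.1] therefore gives
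$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm i})\le5\Delta^2(3p)^{2k}\,\mathbb E_0T_{v_i}.\tag{4}$$

If $\sum_i\mathbb E_0T_{v_i}\ge\Delta T$, the regret under $\mathbb P_0$ is at least $p\Delta T/8$. Otherwise some $i$ has $\mathbb E_0T_{v_i}\le\Delta T/h$, and (4) is at most $5\Delta^3T/K\le5/64^3$. By Pinsker's inequality and the triangle inequality, $\mathbb P_{+i}$ and $\mathbb P_{-i}$ are then within total variation distance $1/2$.

Put $x=x_0^i$. Under $+\delta^i$, every arm other than $x$ has gap at least $(1-\rho^2)\Delta>\Delta/2$. Under $-\delta^i$, arm $x$ has gap at least $\Delta$, because some other treatment has mean $1/2$. For $k\ge2$ that treatment is $x_k^i$. For $k=1$ it is the start of another selected edge or, if $h=1$, any third vertex. The two regrets thus sum to at least
$$\frac{p\Delta}2\big(T-\mathbb E_{+i}T_x+\mathbb E_{-i}T_x\big)\ge\frac{p\Delta T}4.$$
In either case, some instance has regret at least $p\Delta T/8$. $\square$

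*Proof of Thm. 4.* Take an edge $u\to v$ and a third vertex $w$. Half the units are compliers. The others switch from $u$ to $v$ and follow all other assignments. Let $Y(x)=1/2$ for $x\ne w$. Let $Y(w)=\mathbb I[\chi=\iota]$ in one instance and $Y(w)=\mathbb I[\chi\ne\iota]$ in another.

The observations have the same law in both. Each pull of an arm other than $w$ costs $1/4$ in the first instance, and each pull of $w$ costs $1/4$ in the second. The regrets sum to $T/4$. $\square$

# Proofs of Regret Bounds

In Lemmas 2 and 3, $G$ is as in case 3 of Thm. 1. The matrix $P$ is stochastic, is supported on the diagonal and the edges of $G$, and has $q=\min_zP_{zz}>0$.

For $U\subseteq[m]$, let $d(U)$ be the permanent of the principal submatrix $P[U]$, with $d(\varnothing)=1$. Put $D=d([m])$. A permutation of nonzero weight has only odd cycles and so has sign $+1$. Hence $\det P=D>0$. Also, $d(U\cup U')\ge d(U)d(U')$ for disjoint $U,U'$.

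For a path or cycle $\gamma$, let $w(\gamma)$ be the product of the entries of $P$ along it, and let $\gamma^c$ be the set of vertices outside it. A path of length zero has weight one. Write $\partial_{zx}$ for differentiation in the entry $(z,x)$, and define
$$A=P^{-1},\qquad t(\gamma)=\frac{w(\gamma)d(\gamma^c)}D,\qquad \bar A_{xz}=\frac{\partial_{zx}\operatorname{per}P}D=\sum_{\text{paths }\gamma\text{ from }x\text{ to }z}t(\gamma).$$
The last equality groups permutations by their cycle through $z$. Cramer's rule gives $|A_{xz}|\le\bar A_{xz}$.

**Lemma 2.** *For every $x$, we have $\sum_z\bar A_{xz}\le(L+2)^2q^{-L}$. If $L\ge2$, the distribution $\lambda$ in (3) also satisfies*
$$\sum_z\frac{\bar A_{xz}^2}{\lambda_z}\lesssim\max\Big\{\frac m{q^2},\ \max_{2\le k\le L}\nu_k\Big(\frac2q\Big)^{2k}\Big\}.$$

*Proof.* Fix $x$, and let $\Gamma_k(z)$ be the set of paths $\gamma=(x_0,\dots,x_k)$ from $x$ to $z$. For such a path, $D\ge q^kP_{zz}\,d(\gamma^c)$. Thus
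$$t(\gamma)P_{zz}\le q^{-k}w(\gamma),\qquad t(\gamma)\le q^{-k-1}w(\gamma).\tag{5}$$

We use two facts about weights. First, the paths from $x$ of any fixed length have total weight at most one. Second, for $\ell\le k$, the paths in $\Gamma_\ell(z)$ that meet $S_k$ have total weight at most
$$\sum_{s\in S_k}\sum_{j=0}^{\ell}(P^{\ell-j})_{xs}(P^j)_{sz}\le\psi_k(z).\tag{6}$$

Multiply each $t(\gamma)$ by $1=\sum_yP_{zy}$. Split the terms according to whether $y$ is $z$, a vertex outside $\gamma$, or an earlier vertex of $\gamma$. This gives $\bar A_{xz}=\sum_{k=0}^L\sum_{i=1}^3f_{k,i}(z)$, where
$$f_{k,1}(z)=\sum_{\gamma\in\Gamma_k(z)}t(\gamma)P_{zz},\qquad f_{k,2}(z)=\sum_{\gamma\in\Gamma_{k-1}(z)}\ \sum_{y\notin\gamma}t(\gamma)P_{zy},$$
$$f_{k,3}(z)=\sum_{\gamma\in\Gamma_k(z)}\ \sum_{j<k}t(\gamma)P_{zx_j},$$
and $f_{0,2}=0$. There is no term $f_{L+1,2}$, because a path of length $L$ cannot be extended.

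By (5), each of $f_{k,1}$ and $f_{k,2}$ sums over $z$ to at most $q^{-k}$.

For a nonzero term of $f_{k,3}$, the edge $z\to x_j$ closes a cycle $\mathcal C=(x_j,\dots,x_k)$. Since $d(\mathcal C^c)\ge q^jd(\gamma^c)$, the term is at most
$$q^{-j}\,w(x_0,\dots,x_j)\,\frac{w(\mathcal C)d(\mathcal C^c)}D.$$
Fix the initial path $(x_0,\dots,x_j)$. Distinct cycles through $x_j$ account for disjoint sets of terms of the permanent $D$, so the last factor sums over $\mathcal C$ to at most one. Summing over initial paths and over $j<k$ gives
$$\sum_zf_{k,3}(z)\le kq^{-(k-1)}.$$
Adding these bounds over $k\le L$ proves the first claim.

Now let $L\ge2$. Every path of length $k$ meets $S_k$. So does every path that contributes to $f_{k,2}$, since it is the stem of a path of length $k$. By (5) and (6),
$$f_{k,1}(z),\,f_{k,2}(z)\le q^{-k}\psi_k(z),\qquad f_{k,3}(z)\le q^{-k-1}\psi_k(z).$$
In $\sum_zf_{k,i}(z)^2/\lambda_z$, apply these bounds to one factor and sum the other. Use also $\psi_k(z)/\lambda_z\le2^{k+1}(k+1)|S_k|$. The power of $q$ is $q^{-2k}$ for all three values of $i$. Minkowski's inequality yields
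$$\Big(\sum_z\frac{\bar A_{xz}^2}{\lambda_z}\Big)^{1/2}\le\sum_{k=0}^L(2+\sqrt k)\sqrt{2(k+1)}\;2^{-k/2}\,|S_k|^{1/2}\Big(\frac2q\Big)^k.$$
Finally, $|S_0|=|S_1|=m$ and $|S_k|=k\nu_k$ for $2\le k\le L$. The polynomial factors in $k$ are summable against $2^{-k/2}$. $\square$

The 2SLS estimate uses the same data for $\hat P$ and $\bar Y$, which causes bias when there are many instruments [7]. The next lemma controls this dependence by working with determinants.

**Lemma 3.** *Let Asms. 1 and 2 hold, and compute the 2SLS estimate from $n_z\ge1$ independent pulls of each arm $z$. Suppose*
$$\max_x\sum_z\frac{\bar A_{xz}^2}{n_z}\le\epsilon^2,\qquad \eta:=\epsilon\sum_zn_z^{-1/2}\le m^{-1/2}.$$
*Then for every $x$ and $\tau>0$,*
$$\mathbb P\big(\hat P\text{ is singular or }|\hat\mu_x-\mu_x|>\tau\epsilon\big)\le16\eta+40/\tau^2.$$

*Proof.* Let $\xi=\bar Y-\hat P\mu$. Its entry $\xi_z$ is an average of the variables $Y-\mu_X\in[-1,1]$, which have mean zero by (1). By Cramer's rule,
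$$\hat\mu_x-\mu_x=\frac F{\det\hat P},\qquad F=\sum_z\xi_z\,\partial_{zx}\det\hat P.$$
The augmented rows $(\hat P_{z\cdot},\xi_z)$ are independent. Both $F$ and $\det\hat P$ are linear in each of them. In particular, $\mathbb E\det\hat P=D$.

Under arm $z$, for any $v\in\mathbb R^m$ and $\theta\in\mathbb R$,
$$\operatorname{Var}\big(v_X+\theta(Y-\mu_X)\big)\le2\sum_uP_{zu}v_u^2+2\theta^2.$$
So the covariance of row $z$ is at most $\frac2{n_z}\operatorname{diag}(P_{z1},\dots,P_{zm},1)$ in the semidefinite order. Replace the rows one at a time by independent Gaussian rows with the same means and these diagonal covariances. By linearity in each row, this preserves the means of $F$ and $\det\hat P$ and cannot decrease their second moments. All entries are now independent, so the terms of the Taylor expansions about the mean are orthogonal.

For $S\subseteq[m]$, let $\mathcal M(S)$ be the collection of sets $M$ of matrix positions that have one position in each row of $S$, no other positions, and distinct columns. Write $\partial_M$ for the corresponding mixed derivative, and $P_M=\prod_{(y,u)\in M}P_{yu}$. Orthogonality gives
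$$\operatorname{Var}\det\hat P\le\sum_{S\ne\varnothing}\Big(\prod_{y\in S}\frac2{n_y}\Big)\sum_{M\in\mathcal M(S)}(\partial_M\det P)^2P_M,\tag{7}$$
$$\mathbb EF^2\le\sum_z\frac2{n_z}\sum_{S\not\ni z}\Big(\prod_{y\in S}\frac2{n_y}\Big)\sum_{M\in\mathcal M(S)}(\partial_M\partial_{zx}\det P)^2P_M.\tag{8}$$

We bound the two factors of each square differently. By Jacobi's complementary minor identity, $|\partial_M\det P|=D\,|\det A[U,S]|$, where $U$ is the set of columns of $M$. Every row of $A\operatorname{diag}(n_y^{-1/2})$ has Euclidean norm at most $\epsilon$. Hadamard's inequality therefore gives
$$|\partial_M\det P|\le D\prod_{y\in S}\epsilon\sqrt{n_y},\qquad |\partial_M\partial_{zx}\det P|\le D\,\epsilon\sqrt{n_z}\prod_{y\in S}\epsilon\sqrt{n_y}.$$
For the other factor, bound determinants by permanents. Each permutation contains exactly one member of $\mathcal M(S)$, so
$$\sum_{M\in\mathcal M(S)}|\partial_M\det P|\,P_M\le D,\qquad \sum_{M\in\mathcal M(S)}|\partial_M\partial_{zx}\det P|\,P_M\le D\bar A_{xz}.$$

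Since $\eta\le3^{-1/2}$,
$$\sum_{S\ne\varnothing}\prod_{y\in S}\frac{2\epsilon}{\sqrt{n_y}}\le e^{2\eta}-1\le4\eta.$$
Thus (7) gives $\operatorname{Var}\det\hat P\le4\eta D^2$. In (8), we evaluate the terms with $S=\varnothing$ exactly and then use the Cauchy–Schwarz inequality:
$$\frac{\mathbb EF^2}{D^2}\le2\sum_z\frac{A_{xz}^2}{n_z}+8\eta\epsilon\sum_z\frac{\bar A_{xz}}{\sqrt{n_z}}\le2\epsilon^2+8\eta\sqrt m\,\epsilon^2\le10\epsilon^2.$$
Chebyshev's inequality now gives $\mathbb P(\det\hat P<D/2)\le16\eta$ and $\mathbb P(|F|>\tau\epsilon D/2)\le40/\tau^2$. $\square$

*Proof of Thm. 5.* We may assume $p_\iota>0$, so that $q\ge p_\iota>0$. For the analysis, let the exploration steps finish even if they run past $T$. Gaps are nonnegative, so this can only increase the sum in (2).

Since $\lambda_z\ge1/(2m)$ and $m\le T^{1/5}$, the Chernoff bound gives
$$\mathbb P(\hat\lambda_z<\lambda_z/2\text{ for some }z)\le m\,e^{-T^{2/3}/(16m)}\lesssim1/T.\tag{9}$$
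Computing $\hat\lambda$ takes $O(T^{2/3})$ rounds in expectation.

**The case $L\ge2$.** Write $\Phi=\Phi_T(G)$ and $\phi=\Phi/T$. Since $\nu_2\ge1$, we have
$$\phi\ge T^{-1/4},\qquad m\le T\phi^3,\qquad \nu_k\le T\phi^{2k}\quad(2\le k\le L).\tag{10}$$
As $m\le T^{1/5}$ and $r\lesssim\log T$, we also have $b\asymp\Phi/(mr^{2/3})\gtrsim\sqrt T\ge m$.

The count $N_z$ has mean $b/P_{zz}$ and variance at most $b/P_{zz}^2$. Hence
$$\mathbb En\le m(b+\sqrt{mb})/q\lesssim mb/q.$$
Steps 1 and 3 take at most $n+r(n+m)$ rounds, each with expected regret at most $q$. Steps 1–3 therefore contribute $\lesssim rmb+T^{2/3}\lesssim r^{1/3}\Phi$.

It remains to bound step 4. Chebyshev's inequality, applied to an arm with $P_{zz}=q$, gives $\mathbb P(n<mb/(2q))\le4/b\lesssim T^{-1/2}$. This event and the event in (9) contribute $O(\sqrt T)$ regret. Condition on any outcome of steps 1 and 2 outside both events, and put $\omega=r^{1/3}\phi/q$. Then
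$$n_z\ge\frac{T\omega\lambda_z}{4r}\ge\frac{T\omega}{8rm}.\tag{11}$$

Let $c_0\le1/2$ be a small absolute constant. If $\omega\ge c_0$, the entire regret is at most $qT\le r^{1/3}\Phi/c_0$. So assume $\omega<c_0$, which implies $2\phi\le q$. Lemma 2 and (10) give
$$\sum_z\frac{\bar A_{xz}^2}{\lambda_z}\lesssim T(\phi/q)^3=\frac{T\omega^3}r.$$
By (11), the first hypothesis of Lemma 3 holds with $\epsilon=C_1\omega$ for an absolute $C_1$. Using (11), $r\lesssim m$ and $T\ge m^5$, we get
$$\eta\lesssim\sqrt{\epsilon rm^3/T}\lesssim\sqrt{\epsilon/m}.$$
The second hypothesis therefore holds once $c_0$ is small enough.

Let $\tau\ge1$. A clipped estimate cannot err by more than $\tau\epsilon$ if $\tau\epsilon\ge1$. If $\tau\epsilon<1$, then $\eta\lesssim\tau^{-1/2}$. By Lemma 3, each batch estimate of $\mu_x$ thus errs by more than $\tau\epsilon$ with probability at most $C_2\tau^{-1/2}$, for an absolute $C_2$.

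We finish with the standard median argument. The median errs by more than $\tau\epsilon$ only if at least half of the $r$ independent batches do. The probability that this happens for some $x$ is at most
$$m\,2^r(C_2\tau^{-1/2})^{r/2}\le(32C_2^2/\tau)^{r/4},$$
where we used $m\le2^{r/4}$. Since $r\ge8$, integrating over $\tau$ shows that the largest error of a median has expectation $O(\epsilon)$. The gap of the chosen arm is at most twice that error. Step 4 therefore contributes $\lesssim qT\epsilon\lesssim r^{1/3}\Phi$.

**The case $L=1$.** The set $S_1$ meets every edge $x\to y$, so $\psi_1(y)\ge P_{xy}$. By (3), $\lambda_y\ge P_{xy}/(16\nu_1)$. Outside the event in (9), every $x$ therefore satisfies
$$\sum_{y\ne x}P_{xy}^2/n_y\le32\nu_1/n,$$
where the sum runs over sinks. Let
$$\beta=\max_x\Big|\sum_{y\ne x}P_{xy}(\hat\mu_y-\mu_y)\Big|.$$
Hoeffding's lemma and the maximal inequality for subgaussian variables give $\mathbb E\beta\lesssim\sqrt{\nu_1\log(m)/n}+1/T$.

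Condition on steps 1 and 2. Let $g_x$ be the mean of $Y-\mathbb I[X\ne x]\hat\mu_X$ under arm $x$. By (1), $|g_x-P_{xx}\mu_x|\le\beta$. Put $w_j=4\sqrt{\log(T)/j}$. By Hoeffding's inequality and a union bound, with probability at least $1-4/T$,
$$|\bar g_x-g_x|+|\bar c_x-P_{xx}|\le w_j$$
for all arms $x$ and all sample sizes $j\le T$.

On this event, the value $\theta=\mu_x-\beta/q$ satisfies the inequality defining the index whenever it is nonnegative. Conversely, any $\theta\in[0,1]$ satisfying that inequality has $\theta P_{xx}\le P_{xx}\mu_x+\beta+2w_j$. The index of $x$ thus lies between $\mu_x-\beta/q$ and $\mu_x+(\beta+2w_j)/q$. An arm chosen after $j$ pulls has gap at most $2(\beta+w_j)/q$.

By (2) and $p_\iota\le q$, the total regret is
$$\lesssim T^{2/3}+n+m+T\,\mathbb E\beta+\sqrt{mT\log T}\lesssim(\nu_1\log m)^{1/3}T^{2/3}.\qquad\square$$

*Proof of Thm. 6.* Let $s=s(P)\le1$ and $n_*=(2T/s)^{2/3}$. If $s=0$ or $n_*\ge T$, the bound $p_\iota T$ suffices. Otherwise $s^2n_*=4T^2/n_*^2\ge4$.

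Both $P$ and $\hat P$ fix constant vectors, so we may center $v$ in the definition of $s$. This shows that $|s(\hat P)-s|\le\|\hat P-P\|_\infty$, where the norm is the largest absolute row sum.

Let $N$ be the checkpoint at which the algorithm commits, allowing it to run past $T$. For a checkpoint $n\ge n_*$, the event $N>n$ requires $s(\hat P)<s/2$. Some entry of $\hat P-P$ must then exceed $s/(2m)$ in absolute value. By Hoeffding's inequality,
$$\mathbb P(N>n)\le2m^2e^{-ns^2/(2m^2)}\le2m^2e^{-2n/(m^2n_*)}.$$

At checkpoint $n$, the vector $\xi^{(n)}=\bar Y-\hat P\mu$ has $\mathbb E\|\xi^{(n)}\|_\infty^2\le m/n$. At commitment, $\hat P(\hat\mu-\mu)=\xi^{(N)}$. The gap of the chosen arm is therefore at most
$$\operatorname{osc}(\hat\mu-\mu)\le\frac{2\|\xi^{(N)}\|_\infty}{s(\hat P)}\le\frac{2N^{3/2}\|\xi^{(N)}\|_\infty}T.\tag{12}$$
By the Cauchy–Schwarz inequality and the tail bound on $N$, the expected sum of gaps is at most
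$$\mathbb E\big[mN+2N^{3/2}\|\xi^{(N)}\|_\infty\big]\le(m+2\sqrt m)\sum_{n\in\{1,2,4,\dots\}}n\sqrt{\mathbb P(N=n)}\le C_mn_*.$$
Multiplying by $p_\iota$ completes the proof. $\square$

*Proof of Cor. 7.* Assume $p_\iota>0$, and let $\alpha$ be the share of units that are not always-takers. Then $P=\alpha Q+\mathbf 1u^\top$ for some vector $u$. Here $Q$ is stochastic, is supported on $G$ and the diagonal, and has $Q_{zz}\ge p_\iota/\alpha$. Since $Q^{-1}$ fixes constant vectors, Lemma 2 gives
$$s(P)=\alpha\,s(Q)\ge\frac\alpha{\|Q^{-1}\|_\infty}\ge\frac{\alpha(p_\iota/\alpha)^L}{(L+2)^2}\ge\frac{p_\iota^L}{(L+2)^2}.$$
Thm. 6 now gives the upper bound in part 1. Maximizing over $p_\iota\in(0,1]$ gives the upper bound in part 2. Both lower bounds follow from Thm. 3 with $k=L$. For part 2, take $p=1/8$ if $L=1$ and $p=T^{-1/(2L)}/8$ otherwise.

For the upper bound in part 3, pull each arm $C_mp^{-2L}\epsilon^{-2}$ times, with $C_m$ large. By Hoeffding's inequality, with probability at least $2/3$ we have both $s(\hat P)\ge s(P)/2$ and $\|\bar Y-\hat P\mu\|_\infty\le\epsilon s(P)/4$. The first inequality in (12) then bounds the gap of the 2SLS choice by $\epsilon$.

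For the lower bound, use the instances in the proof of Thm. 3 with $k=L$ and $\Delta=2\epsilon$. The treatment $x_0^i$ is the only acceptable answer under $+\delta^i$ and is unacceptable under $-\delta^i$. So $\mathbb P_{+i}$ and $\mathbb P_{-i}$ must be at total variation distance at least $1/3$ for every $i$. With a budget of $n$ units, some $i$ has $\mathbb E_0T_{v_i}\le n/h$. Inequality (4) and Pinsker's inequality give $n\gtrsim h(3p)^{-2L}\epsilon^{-2}$. $\square$

*Proof of Cor. 8.* Given a vector $v$, let $z$ maximize it and $z'$ minimize it. Every unit has $v_{\chi(z)}\ge v_d\ge v_{\chi(z')}$, and for compliers $v_{\chi(z)}-v_{\chi(z')}=\operatorname{osc}(v)$. Taking expectations gives $s(P)\ge p_\iota$, so Thm. 6 gives regret $O(T^{2/3})$.

For the lower bound, run the proof of Thm. 3 with a single edge, so that $k=h=1$, and with $p=1/8$. Every unit in those instances satisfies the added assumption, with $d$ the end of that edge. $\square$
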